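# The Minimax Risk in Testing Uniformity under Missing-Ball Alternatives for All Norms and Sampling Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether $N$ independent Poisson counts with expected total $n$ have uniform rates, against rate vectors outside an $\ell_p$ ball of radius $\epsilon$. The limiting minimax risk is known for $p\le2$ and $N=o(n^2)$, where it equals the risk of a Gaussian shift. We determine it for every fixed $p\in(0,\infty]$ and every relation between $n$ and $N$, except at one boundary radius when $p\le1$ and $n^2=O(N)$. For $p>2$, the answer depends on the smallest $K$ for which the null number of $K$-fold collisions stays bounded. Away from critical sampling ratios, the risk is Gaussian for finite $p\le K-1$, is a Poisson tail probability for $p\ge K$, and combines the two in between. At a critical ratio it is the minimax risk of an explicit Gaussian–Poisson experiment. The constant in the Gaussian range solves a minimization over two-point measures, and it is not monotone in $n/N$. All results also hold under multinomial sampling.

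## I. Introduction

### A. Background and Motivation

Let $O_1,\dots,O_N$ record how often each of $N$ categories occurs, and suppose that
$$H(Q):\quad O_i\sim\mathrm{Pois}(nQ_i)\ \text{ independently},\qquad Q\in\mathbb R_+^N .$$
The null hypothesis is $Q=U:=(1/N,\dots,1/N)$.

The norm used to measure departures from $U$ determines what a test must find. With $\ell_1$, the hardest departure is a slight bias spread over the whole alphabet. With $\ell_p$ for $p>2$, it is a larger bias confined to few categories, such as overloaded buckets in a hash table. Exact risk formulas have so far covered only the first kind.

### B. Problem Formulation

A test is a function $\psi$ of the counts with values in $[0,1]$, so randomization is allowed. For fixed $p\in(0,\infty]$, set
$$V_\epsilon=\{Q\in\mathbb R_+^N:\|Q-U\|_p\ge\epsilon\},\qquad R^*(V)=\inf_\psi\Big\{\mathbb E_U\psi+\sup_{Q\in V}\mathbb E_Q(1-\psi)\Big\},$$
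with $R^*(\emptyset)=0$. We write
$$\lambda=\frac nN,\quad \theta_i=nQ_i,\quad t_i=\theta_i-\lambda,\quad x_i=\frac{t_i}{\sqrt\lambda},\quad \rho=n\epsilon,\quad \mu_k=\frac{N\lambda^k}{k!}.$$
Thus $V_\epsilon=\{\|t\|_p\ge\rho\}$, and $\mu_k$ is the null expected number of $k$-fold collisions.

Throughout, $n,N\to\infty$ along a sequence on which $\lambda$ and every $\mu_k$ converge in $[0,\infty]$. Every sequence has such a subsequence. Define
$$\lambda_\infty=\lim\lambda,\qquad K=\min\{k:\lim\mu_k<\infty\}\in\{2,3,\dots,\infty\},\qquad c=\lim\mu_K\ \ (K<\infty).$$
If $K<\infty$, then $\lambda\to0$ and $\mu_{K+1}\to0$. We call the sequence *critical* if $K<\infty$ and $c>0$. For example, $\lambda=N^{-1/\beta}$ with $\beta>1$ gives $K=\lceil\beta\rceil$, and is critical exactly when $\beta$ is an integer. The condition $N=o(n^2)$ means $K\ge3$.

### C. Previous Work

The closest result is due to Kipnis [1]. For $p\le2$ and $N=o(n^2)$,
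$$R^*(V_\epsilon)=2\Phi(-u/2)+o(1),\qquad u^2=\tfrac12\epsilon^4n^2N^{3-4/p}.\tag{1}$$
The companion paper [2] proves the multinomial version when also $n=O(N)$.

Separation rates for $1\le p\le2$ appear in [3], [4], [5]. Waggoner [4] also found the rate for $p=\infty$ and left a gap for $2<p<\infty$. For $p=1$ and vanishing risk, sharp constants were obtained by Huang and Meyn [6] and by Gupta and Price [7].

Kotekal, Chhor and Gao [8] treat $p=\infty$ for general nulls. For the uniform null, they locate the separation radius to first order when $\lambda\ge1$ and $\lambda/\log N$ tends to $0$ or $\infty$. They do not give the risk inside the transition window.

In the Gaussian sequence model, exact asymptotics for $p>2$ are due to Ingster [9]; see also [10]. We are not aware of an exact risk formula for counts with $p>2$.

### D. Contributions

We remove both hypotheses of (1). For $p>2$ and non-critical sequences, the results are as follows.

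| Range | Minimax risk, up to $o(1)$ | Theorem |
|---|---|---|
| $p\le K-1$, $p<\infty$ | $2\Phi\big(-\tfrac12\kappa\,\epsilon^pn^{p/2}N^{(p-1)/2}\big)$ | 7 |
| $K-1<p<K$ | a two-variable min–max | 8(i) |
| $p\ge K$, $K<\infty$ | $\Pr[\mathrm{Pois}(n\epsilon)<K]$ | 8(ii) |
| $p=K=\infty$ | $\Phi\big((M-\lambda-n\epsilon)/\sqrt M\big)$ | 10 |

Here $\kappa$ is an explicit constant and $M$ approximates the largest null count. Theorem 9 covers critical sequences. Theorem 11 gives one formula for $p<2$ that is valid for all $n,N$ and reduces to (1) when $N=o(n^2)$. Theorem 12 transfers everything to the multinomial model.

### E. Significance of the Contributions

For $p>2$, the quadratic statistic that attains (1) is no longer adequate. At the radius of Theorem 7 its risk tends to one (Section III-E).

The Gaussian model is also an unreliable guide. When $K=\infty$, its constant is correct if and only if $\lambda_\infty$ is at least a finite threshold. Below that threshold, the constraint $Q_i\ge0$ makes testing strictly easier.

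### F. Proof Technique

We expand the histogram in Charlier polynomials, a standard tool for Poisson mixtures [11]. A Poisson process coupling shows that the resulting statistics equal their null versions plus a deterministic shift, unless the alternative is easy to detect. When $K<\infty$, we add the number of counts equal to $K$ and pass to a limit experiment in the sense of Le Cam [12]. The null normal and Poisson limits involved are classical in occupancy theory [13].

Sparse priors, and the reduction to a quadratic problem over measures, come from Ingster's work [9], [10]. Symmetrization is unavailable here because rates are nonnegative, and we replace it by a convexity argument. The lower bound for $p=K=\infty$ uses a truncated second moment, as in [8], [10].

### G. Paper Outline

Section II states the tools and Section III the main results. Section IV evaluates the constants for $p=4$. Section V discusses multinomial sampling and what remains open. Proofs are in Section VI and the Appendix.

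## II. Preliminaries

### A. Linear Tests of the Histogram

Let $\mathrm P_\theta(m)=e^{-\theta}\theta^m/m!$ and $X_m=\#\{i:O_i=m\}$. Define the Charlier polynomials and their normalized versions by
$$e^{-\lambda z}(1+z)^m=\sum_{k\ge0}C_k(m;\lambda)\frac{z^k}{k!},\qquad f_k(m)=\frac{C_k(m;\lambda)}{\sqrt{k!\lambda^k}}.$$
The $f_k$ are orthonormal under $\mathrm P_\lambda$, and
$$\frac{\mathrm P_{\lambda+x\sqrt\lambda}(m)}{\mathrm P_\lambda(m)}=\sum_{k\ge0}\frac{x^k}{\sqrt{k!}}f_k(m).\tag{2}$$
We use the statistics
$$Z_k=\frac1{\sqrt N}\sum_mf_k(m)X_m,\qquad \mathbb E_QZ_k=a_k(t):=\frac{\sum_ix_i^k}{\sqrt{k!N}}.$$

**Proposition 1.** *Fix an integer $d$ with $2\le d<K$. Put $Z=(Z_2,\dots,Z_d)$, $a(t)=(a_2(t),\dots,a_d(t))$ and $\underline\lambda=\min(\lambda,1)$.*

*(i) Under the null, $\mathbb Ef_k(O_1)^4=O(\underline\lambda^{-k})=o(N)$ for $k\le d$, and $Z\Rightarrow\mathcal N(0,I)$.*

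*(ii) Suppose that $d$ is even or $\lambda\to0$. Under any sequence of rate vectors, the counts can be coupled with null counts $O_i^0$, with the pairs $(O_i,O_i^0)$ independent, so that*
$$Z=Z^0+a(t)+o_P(1+|a(t)|).$$
*Here $Z^0$ is computed from the $O_i^0$.*

### B. A Limit Experiment

Let $K<\infty$ and $Z=(Z_2,\dots,Z_{K-1})$, which is empty if $K=2$. Let $\chi(m)$ equal $0$, $1$ or $\infty$ according as $m<K$, $m=K$ or $m>K$. Put $Y=\sum_i\chi(O_i)$, with values in the compact space $\{0,1,\dots,\infty\}$.

A *parameter* is a triple $\omega=(a,b,h)$ with $a\in\mathbb R_+^{K-2}$, $b\ge0$, and $h=(h_j)_{j\ge1}$ a nonnegative sequence satisfying $\sum_jh_j^K<\infty$. Let $\mathbb P_\omega$ be the law of
$$\big(\mathcal N(a,I),\ \mathrm{Pois}(c)+W_\omega\big),\qquad W_\omega=\mathrm{Pois}(b)+\sum_j\chi(\mathrm{Pois}(h_j)),$$
with all variables independent. The $h_j$ represent rates of order one, and $b$ represents the extra $K$-fold collisions produced by smaller rates.

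The null law is $\mathbb P_0$. The absolutely continuous part of $\mathbb P_\omega$ with respect to $\mathbb P_0$ has density
$$L_\omega(z,y)=e^{\langle a,z\rangle-|a|^2/2}\sum_{w=0}^y\Pr[W_\omega=w]\frac{(y)_w}{c^w},\tag{3}$$
where $(y)_w$ is the falling factorial. If $c=0$, only $y=0$ occurs under $\mathbb P_0$. We write $\mathcal R(\Omega)$ for the minimax risk of testing $\mathbb P_0$ against $\{\mathbb P_\omega:\omega\in\Omega\}$.

**Proposition 2.** *Let $K<\infty$, and order the rates so that $\theta_1\ge\theta_2\ge\cdots$. Every sequence of rate vectors has a subsequence along which one of the following holds.*

*(i) $|Z_1|+|Z|+Y\to\infty$ in probability.*

*(ii) $a_1(t)=O(1)$, and for some parameter $\omega=(a,b,h)$,*
$$a(t)\to a,\qquad t_j\to h_j\ \ \forall j,\qquad \sum_i|t_i|^K\to K!\,b+\sum_jh_j^K,\qquad (Z,Y)\Rightarrow\mathbb P_\omega .$$

*Under the null, (ii) holds along the whole sequence with $\omega=0$.*

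We call the $\omega$ in (ii) a *limit point* of the sequence.

### C. Minimax Bayesian Setup

For a prior $\pi$ on $Q$, let $\mathcal L$ be the likelihood ratio of the resulting mixture to the null. The usual Bayesian bound is
$$R^*(V)\ge\mathbb E_U\min(1,\mathcal L)-\pi(V^c).\tag{4}$$
When $K<\infty$, we say that a sequence of priors *realizes* $\omega$ if $\mathcal L=L_\omega(Z,Y)+o_P(1)$ under the null.

**Proposition 3.** *In (i) and (ii), the $t_i$ are independent copies of a centered variable $\tau\ge-\lambda$ such that $\sqrt N\,\mathbb E\tau^k/\sqrt{k!\lambda^k}\to a_k$ for $2\le k<K$.*

*(i) If $K=\infty$ and $\sup|\tau|=O(\sqrt\lambda)$, then $\mathbb E_U\min(1,\mathcal L)\to2\Phi(-|a|/2)$, where $|a|^2=\sum_{k\ge2}a_k^2$.*

*(ii) If $K<\infty$, $\sup|\tau|\to0$ and $N\mathbb E|\tau|^K\to K!\,b$, then the priors realize $(a,b,0)$.*

*(iii) Let $K<\infty$ and fix $h=(h_1,\dots,h_J)$. Place these values at distinct uniformly random coordinates of $t$, and set the other coordinates to zero. These priors realize $(0,0,h)$.*

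**Proposition 4.** *Let $K<\infty$, and let $\Omega$ be a nonempty set of parameters. Assume that:*

*(a) every $\omega\in\Omega$ is realized by priors with $\pi(V_\epsilon)\to1$;*

*(b) for every limit point $\omega$ of a sequence in $V_\epsilon$, there is $\omega'\le\omega$ (coordinatewise) such that $\mathbb P_{\omega'}$ lies in the total variation closure of the laws indexed by $\Omega$.*

*Then $R^*(V_\epsilon)\to\mathcal R(\Omega)$.*

### D. Two Extremal Problems

Let $2<p<\infty$ and $\varphi(y)=e^y-1-y$. For $\ell\in[0,\infty]$, let $D_\ell=\{x\in\mathbb R\setminus\{0\}:x\ge-\sqrt\ell\}$. Define
$$\kappa_p(\ell)^2=\min_\sigma\mathcal E(\sigma),\qquad \mathcal E(\sigma)=\iint\frac{\varphi(xy)}{|xy|^p}\,d\sigma(x)\,d\sigma(y),\tag{5}$$
where $\sigma$ ranges over probability measures on $D_\ell$ supported on at most one point of each sign. Expanding $\varphi$ gives
$$\mathcal E(\sigma)=\sum_{k\ge2}w_k(\sigma)^2,\qquad w_k(\sigma)=\frac1{\sqrt{k!}}\int\frac{x^k}{|x|^p}\,d\sigma(x).$$

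**Lemma 5.** *The minimum in (5) is positive and attained. A minimizer $\sigma^*$ satisfies*
$$G(x):=\int\frac{\varphi(xy)}{|xy|^p}\,d\sigma^*(y)\ge\kappa_p(\ell)^2\qquad\text{for all }x\in D_\ell .$$

*Let $\lambda_+$ be the positive root of $y=p\tanh(y/2)$. Then*
$$\kappa_p(\ell)^2\ge(\cosh\lambda_+-1)/\lambda_+^p,$$
*with equality if and only if $\ell\ge\lambda_+$.*

*Let $y_0>0$ minimize $\varphi(y)/y^p$, and let $y_1>0$ solve $\varphi(-y_1)/y_1^p=\varphi(y_0)/y_0^p$. Then $\kappa_p(\ell)^2=\varphi(y_0)/y_0^p$ for $\ell\le\lambda_-:=y_1^2/y_0$.*

The value for $\ell\ge\lambda_+$ is Ingster's Gaussian constant [9], [10].

For $0<p\le2$, put
$$\Psi(v)=\begin{cases}v^{p/2},&0\le v\le1,\\ (v+v^p)/(1+v),&v\ge1,\end{cases}\qquad \Psi^*=\sup_v\Psi(v).$$
Then $\Psi(v)=\mathbb E|\xi_v|^p$, where $\xi_v$ is centered with variance $v$, and takes the values $\pm\sqrt v$ if $v\le1$ and the values $-1,v$ if $v\ge1$. The supremum $\Psi^*$ is finite exactly when $p\le1$.

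**Lemma 6.** *Let $p<2$. Then $\Psi'$ is continuous and positive on $(0,v^*)$, where $v^*=\infty$ for $p\ge1$ and $v^*$ maximizes $\Psi$ for $p<1$. For each $v\in(0,v^*)$ there is $\beta_v\in[0,\Psi(v)]$ such that*
$$|y|^p\le\Psi(v)+\Psi'(v)(y^2-v)+\beta_vy\qquad\text{for all }y\ge-1 .$$
*If $p\le1$, then also $|y|^p\le1+(\Psi^*-1)(1+y)$ for all $y\ge-1$.*

For $p=1$, these extremal distributions appear in [6].

## III. Main Results

The sequence of radii $\epsilon>0$ is arbitrary unless stated otherwise. For $p<\infty$, put
$$r=\frac{\rho^p}{\sqrt{N\lambda^p}}=\epsilon^pn^{p/2}N^{(p-1)/2}.$$

### A. The Gaussian Range

**Theorem 7.** *Let $2<p<\infty$. Suppose that either $K=\infty$, or $K<\infty$, $c=0$ and $p\le K-1$. Then*
$$R^*(V_\epsilon)=2\Phi(-\kappa r/2)+o(1),\qquad 
\kappa^2=\begin{cases}\kappa_p(\lambda_\infty)^2,&K=\infty,\\[2pt] \displaystyle\inf_{y>0}\sum_{k=2}^{K-1}\frac{y^{k-p}}{k!},&K<\infty.\end{cases}$$

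### B. The Non-Gaussian Range

**Theorem 8.** *Let $K<\infty$ and $c=0$.*

*(i) Suppose $2\le K-1<p<K$. Put $\gamma=p-K+1$ and*
$$s=\frac{\rho^p}{\big((K-1)!\,N\lambda^{K-1}\big)^{(1-\gamma)/2}(K!)^\gamma}.$$
*Then*
$$R^*(V_\epsilon)=\inf_{z\in\mathbb R}\Big\{\Phi(-z)+\sup_{a,b>0:\ a^{1-\gamma}b^\gamma=s}e^{-b}\,\Phi(z-a)\Big\}+o(1).$$

*(ii) If $K\le p\le\infty$, then $R^*(V_\epsilon)=\Pr[\mathrm{Pois}(n\epsilon)<K]+o(1)$.*

For a finitely supported positive measure $\nu$ on $(0,\infty)$, define the parameter
$$\omega(\nu)=\Big(\Big(\tfrac1{\sqrt{k!}}\textstyle\int x^k\,d\nu\Big)_{2\le k<K},\ \sqrt{c/K!}\int x^K\,d\nu,\ 0\Big).$$
Let
$$\Omega_1(r)=\Big\{\omega(\nu):\int x^p\,d\nu>r\Big\},\qquad 
\Omega_2(\rho)=\{(0,0,h):h\text{ finitely supported},\ \|h\|_p>\rho\}.$$

**Theorem 9.** *Let $K<\infty$ and $c>0$.*

*(i) If $2<p<K$ and $r\to r_0\in(0,\infty)$, then $R^*(V_\epsilon)\to\mathcal R(\Omega_1(r_0))$.*

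*(ii) If $K\le p\le\infty$ and $\rho\to\rho_0\in(0,\infty)$, then $R^*(V_\epsilon)\to\mathcal R(\Omega_2(\rho_0))$.*

*If the relevant radius, $r$ or $\rho$, tends to $0$ or $\infty$, then the risk tends to $1$ or $0$, respectively.*

### C. The Sup Norm

**Theorem 10.** *Let $p=K=\infty$, and let $M>\lambda$ solve $M\log(M/\lambda)-M+\lambda=\log N$. Then*
$$R^*(V_\epsilon)=\Phi\Big(\frac{M-\lambda-n\epsilon}{\sqrt M}\Big)+o(1).$$

### D. The Range $p\le2$

**Theorem 11.** *Let $0<p<2$, or let $p=2$ and $K\ge3$. If $p\le1$, assume $\limsup\epsilon^pN^{p-1}<\Psi^*$. Let $v$ be the smallest solution of $\Psi(v)=\epsilon^pN^{p-1}$. Then*
$$R^*(V_\epsilon)=1-\mathrm{TV}\Big(\mathrm{Pois}\big(\tfrac{n^2}{2N}\big),\ \mathrm{Pois}\big(\tfrac{n^2}{2N}(1+v)\big)\Big)+o(1).$$
*If instead $p\le1$ and $\liminf\epsilon^pN^{p-1}>\Psi^*$, then $R^*(V_\epsilon)\to0$.*

For $K\ge3$ this restates (1); the new case is $K=2$. The case $p=K=2$ belongs to Theorems 8(ii) and 9(ii).

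### E. The Minimax Tests

In Theorem 7, the risk is approached by thresholding a finite combination $\sum_kw_kZ_k$, which is linear in the histogram. In Theorem 8(i), the test rejects if some count reaches $K$ or if $Z_{K-1}>z$. In Theorem 8(ii), it rejects if some count reaches $K$. The proofs add a rejection region of arbitrarily small size to handle distant alternatives.

The statistic $Z_2$ attains (1), but it fails at the radius of Theorem 7. Indeed, if $r$ is bounded, then $t=(\rho,0,\dots,0)$ has $a_2(t)=O(N^{1/p-1/2})\to0$. By Proposition 1 with $d=2$, $Z_2$ has the same limit law under this alternative as under the null.

## IV. Numerical Comparisons

The table evaluates the constant of Theorem 7 for $p=4$.

| Sampling ratio | $\kappa^2$ |
|---|---|
| $N^{3/4}\ll n\ll N^{4/5}$ | $1/24\approx0.04$ |
| $N^{4/5}\ll n\ll N^{5/6}$ | $\approx0.13$ |
| $K=\infty$ and $\lambda_\infty\le\lambda_-\approx0.49$ | $\approx0.19$ |
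| $\lambda_\infty\ge\lambda_+\approx3.83$ | $\approx0.10$ |

The constant first rises, because collisions of higher order become observable. It then falls, because the alternative gains room to lower some rates and so cancel its odd moments.

## V. Discussions

### A. Multinomial Sampling

Let $\Delta$ be the probability simplex.

**Theorem 12.** *Theorems 7–11 remain true when the counts are $\mathrm{Mult}(n,Q)$ and the alternative is $V_\epsilon\cap\Delta$.*

In particular, the assumption $n=O(N)$ in [2] can be dropped for $p\le2$. The proof compares nearby sample sizes and needs no conditional limit theorem.

### B. What Remains Open

For fixed $p$, the only case not covered is $p\le1$, $K=2$ and $\epsilon^pN^{p-1}\to\Psi^*$. For $p=1$ this means $\epsilon\to2$, the largest possible distance between probability vectors.

The limits in Theorem 9 are values of testing problems free of $n$ and $N$, but we have no closed form for them. Our errors are additive, so the results do not describe how fast a vanishing risk decays.

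## VI. Proofs

### A. Proof of Proposition 1

Let $\Pi$ be a unit-rate Poisson process. By independence of increments,
$$\mathbb E\big[e^{-sz}(1+z)^{\Pi(s)}e^{-s'z'}(1+z')^{\Pi(s')}\big]=e^{zz'\min(s,s')}.$$
Comparing coefficients gives
$$\mathbb E\big[C_j(\Pi(s);s)\,C_k(\Pi(s');s')\big]=\mathbf 1\{j=k\}\,k!\min(s,s')^k.\tag{6}$$
For $\theta=\lambda+t$, the generating function also gives
$$C_k(m;\lambda)=\sum_{j=0}^k\binom kjt^{k-j}C_j(m;\theta).\tag{7}$$
Put $O=\Pi(\theta)$, $O^0=\Pi(\lambda)$, $x=t/\sqrt\lambda$ and $\beta_{kj}=\binom kj^2j!/k!$.

(i) By (6) and (7),
$$\mathbb Ef_k(O)=\frac{x^k}{\sqrt{k!}},\qquad \mathbb Ef_k(O)^2=\sum_{j=0}^k\beta_{kj}\Big(1+\frac x{\sqrt\lambda}\Big)^jx^{2k-2j}.$$
Write $f_k^2=\sum_{q\le2k}\alpha_qf_q$, take expectations, and match powers of $x$. This gives $\alpha_q=O(\underline\lambda^{-k/2})$. Hence $\mathbb Ef_k(O^0)^4=\sum_q\alpha_q^2=O(\underline\lambda^{-k})$, which is $o(N)$ because $k<K$. Lyapunov's theorem gives the normal limit.

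(ii) Use an independent process for each coordinate. Again by (6) and (7),
$$\mathrm{Var}\big[f_k(O)-f_k(O^0)\big]=\Big|\Big(1+\frac x{\sqrt\lambda}\Big)^k-1\Big|+\sum_{j=1}^{k-1}\beta_{kj}\Big(1+\frac x{\sqrt\lambda}\Big)^jx^{2k-2j}.$$
This is at most a constant times a sum of terms $\lambda^{-l/2}|x|^q$, where $q=2k-2j+l\ge1$, $0\le l\le j$ and $1\le j\le k$. Each such term satisfies
$$q':=\min(q,2d-q)\ge\max(l,1).$$

Let $A=N^{-1/2}\sum_i|x_i|^d$. Hölder's inequality for $q\le d$, and $\|x\|_q\le\|x\|_d$ for $q\ge d$, give
$$\frac1N\sum_i\lambda^{-l/2}|x_i|^q\le A^{q/d}\big(N\underline\lambda^d\big)^{-q'/(2d)}=o\big((1+A)^2\big).$$
It remains to show $A=O(|a(t)|)$. This is immediate for even $d$. For odd $d$ and $\lambda\le1$, it follows from $|x|^d\le x^d+2x^2$ for $x\ge-1$. Chebyshev's inequality completes the proof. ∎

### B. Proof of Proposition 2

Along a subsequence, either one of $|a_1(t)|$, $|a(t)|$ and $\sum_i\theta_i^K$ tends to infinity, or all three are bounded.

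**The unbounded case.** If $|a_1(t)|\to\infty$, then $|Z_1|\to\infty$ in probability, since $\mathrm{Var}\,Z_1=1+a_1(t)/\sqrt n$. If $|a(t)|\to\infty$, then $|Z|\to\infty$ by Proposition 1.

Suppose $\sum_i\theta_i^K\to\infty$. Along a further subsequence, either $\theta_1\to\infty$, or $\theta_1$ is bounded and $\sum_i\mathrm P_{\theta_i}(K)\to\infty$. In both cases $Y\to\infty$ in probability.

**The bounded case.** Now $\sum_i|t_i|^K\le\sum_i\theta_i^K+N\lambda^K$ is bounded. Diagonal extraction gives the three deterministic limits in (ii), and Fatou's lemma gives $b\ge0$.

For $K\ge3$ and real $q>2$,
$$\sum_{t_i<0}|t_i|^q\le\lambda^{q-2}\sum_it_i^2=O(\sqrt N\lambda^{q-1})=o\big(\sqrt{N\lambda^q}\big).\tag{8}$$
Hence $a\ge0$ and $\sum_it_i^K=\sum_i|t_i|^K+o(1)$. The latter is trivial for $K=2$. For $1\le k<K$ we have $\lambda^{K-k}\sum_it_i^k=O(\sqrt{N\lambda^{2K-k}})\to0$. The binomial theorem therefore gives
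$$\frac1{K!}\sum_i\theta_i^K\to c+b+\frac1{K!}\sum_jh_j^K.\tag{9}$$

Fix $\zeta\in(0,1)$, with $\zeta^\infty=0$. Then
$$-\log\mathbb E\zeta^{\chi(\mathrm{Pois}(\theta))}=(1-\zeta)\frac{\theta^K}{K!}+E(\theta),$$
where $E$ is continuous and $E(\theta)=O(\theta^{K+1})$ near zero. Since $\theta_j=O(j^{-1/K})$ uniformly in $N$, dominated convergence gives $\sum_iE(\theta_i)\to\sum_jE(h_j)$. Together with (9), this shows that $\mathbb E\zeta^Y$ converges to its value under $\mathbb P_\omega$.

By Proposition 1, $Z=Z^0+a+o_P(1)$. It remains to prove that $Z^0$ and $Y$ are asymptotically independent. Fix a vector $w$ and put
$$\alpha_i=\exp\Big(\frac{\mathrm i}{\sqrt N}\sum_kw_kf_k(O_i^0)\Big),\qquad \beta_i=\zeta^{\chi(O_i)}.$$
We have $\mathbb E(1-\beta_i)\le\theta_i^K/K!$. For every $\delta>0$,
$$\Big|\prod_i\mathbb E\alpha_i\beta_i-\prod_i\mathbb E\alpha_i\,\mathbb E\beta_i\Big|
\le\sum_i\mathbb E\big[|\alpha_i-1|\,|\beta_i-\mathbb E\beta_i|\big]
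\le2\delta\sum_i\frac{\theta_i^K}{K!}+2N\Pr[|\alpha_1-1|>\delta].$$
The last term vanishes by the fourth moment bound. So $\mathbb Ee^{\mathrm i\langle w,Z\rangle}\zeta^Y$ converges to its value under $\mathbb P_\omega$. These power series in $\zeta$ have bounded coefficients, so their coefficients converge too. With $Z\Rightarrow\mathcal N(a,I)$, this gives the joint weak convergence. ∎

### C. Proof of Proposition 3

**Parts (i) and (ii).** Let
$$q(m)=\mathbb E\,\mathrm P_{\lambda+\tau}(m),\qquad g(m)=\Big(\frac{q(m)}{\mathrm P_\lambda(m)}-1\Big)\mathbf 1\{m<K\},\qquad g_d=\frac1{\sqrt N}\sum_{k=2}^da_kf_k .$$
Norms and expectations of these functions are taken under $\mathrm P_\lambda$.

In (i), $\mathbb Eg=0$. By (2), the $k$th coefficient of $\sqrt Ng$ tends to $a_k$. It is bounded by $C^k/\sqrt{k!}$, because $\sup|\tau|/\sqrt\lambda$ and the second coefficient are bounded. Hence
$$\lim_{d\to\infty}\limsup_NN\|g-g_d\|_2^2=0.\tag{10}$$

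In (ii), take $d=K-1$. Since $|\partial_\theta^K\mathrm P_\theta(m)|\le2^K$, Taylor's formula shows that the terms of (2) of order at least $K$ contribute $O(1/N)$ to $q(m)$. Their contribution to $N\|g-g_d\|_2^2$ is $O(\sum_{m<K}1/\mu_m)\to0$. The cutoff at $K$ is also negligible, since for $k<K$,
$$\mathbb E\big[f_k^2\mathbf 1\{m\ge K\}\big]\le(\lambda^K\mathbb Ef_k^4)^{1/2}\to0 .$$
Thus $N\|g-g_d\|_2^2\to0$.

The computation leading to (9) gives $N\mathbb E(\lambda+\tau)^K/K!\to c+b$. As $\sup|\tau|\to0$, it follows that
$$Nq(K)\to c+b,\qquad N\sum_{m>K}q(m)\to0,\qquad N\mathbb Eg\to-b.$$

In both parts, Proposition 1 gives $N\mathbb Eg_d^4\to0$. Under the null, therefore, $\max_i|g_d(O_i)|\to0$ and $\sum_ig_d(O_i)^2\to\sum_{k\le d}a_k^2$ in probability. The $L^2$ approximation transfers these facts to $g$, so
$$\sum_i\log(1+g(O_i))=N\mathbb Eg+\sum_i\big(g(O_i)-\mathbb Eg\big)-\tfrac12|a|^2+o_P(1).$$
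The centered sum differs from $\sum_{k=2}^da_kZ_k$ by at most $\sqrt N\|g-g_d\|_2$ in $L^2$.

In (i), this and (10) give $\log\mathcal L\Rightarrow\mathcal N(-|a|^2/2,|a|^2)$. Bounded convergence proves the claim.

In (ii), with probability tending to one no count exceeds $K$. The remaining factor of $\mathcal L$ is then $(q(K)/\mathrm P_\lambda(K))^Y$. This equals $(1+b/c)^Y+o_P(1)$ if $c>0$, and equals $1$ with probability tending to one if $c=0$. The result agrees with (3).

**Part (iii).** Writing $w_m=\#\{j:m_j=m\}$,
$$\mathcal L=\sum_{m_1,\dots,m_J}\ \prod_j\mathrm P_{\lambda+h_j}(m_j)\cdot\frac1{(N)_J}\prod_m\frac{(X_m)_{w_m}}{\mathrm P_\lambda(m)^{w_m}}.$$
Under the null, $X_m\to\infty$ and $X_m/(N\mathrm P_\lambda(m))\to1$ in probability for $m<K$. With probability tending to one, $X_m=0$ for all $m>K$, and also for $m=K$ if $c=0$. Only finitely many terms remain, and their sum is (3) up to $o_P(1)$. ∎

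### D. Proof of Proposition 4

We use Fan's minimax theorem [14]. It states that $\min_x\sup_yF=\sup_y\min_xF$ when $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $F$ is convex and lower semicontinuous in $x$ and concave in $y$.

Let $\mathcal M$ be the set of tests $\phi(z,y)$ that are nondecreasing in every coordinate. View it in $L^2(\mathsf m)$, where $\mathsf m$ is the product of $\mathcal N(0,I)$ and a law charging every point of $\{0,\dots,\infty\}$. The set $\mathcal M$ is convex and bounded. It is closed, because the upper limit of monotone tests is monotone. Hence it is weakly compact. Error probabilities are weakly continuous on $\mathcal M$, since tests are uniformly bounded.

Let $\varpi$ be a finitely supported prior on $\Omega$. A Bayes test rejects outside the support of $\mathbb P_0$ and wherever $\sum_\omega\varpi_\omega L_\omega>1$. By (3), this test belongs to $\mathcal M$. Fan's theorem now shows that the minimax risk over $\mathcal M$ equals
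$$\sup_\varpi\ \mathbb E_0\min\Big(1,\sum_\omega\varpi_\omega L_\omega\Big).\tag{11}$$
The former is at least $\mathcal R(\Omega)$ and the latter is at most $\mathcal R(\Omega)$, so both equal $\mathcal R(\Omega)$.

**Lower bound.** Mix the priors in (a) with weights $\varpi$. By (4) and the null convergence in Proposition 2, $\liminf R^*(V_\epsilon)$ is at least the expectation in (11). Take the supremum over $\varpi$.

**Upper bound.** Take a minimax $\phi\in\mathcal M$ and convolve it in $z$ with $\mathcal N(0,\eta I)$. The new test, still denoted $\phi$, is monotone and continuous in $z$. Each error probability changes by at most $\mathrm{TV}(\mathcal N(0,I),\mathcal N(0,(1+\eta)I))$. Define
$$\psi=\max\big\{\phi(Z,Y),\ \mathbf 1\{|Z_1|+|Z|+Y>B\}\big\}.$$
Its limiting size exceeds $\mathbb E_0\phi$ by an amount that vanishes as $B\to\infty$.

Choose alternatives along which the upper limit of the maximal Type II error is attained, and apply Proposition 2. In case (i), that error tends to zero. In case (ii), bound $1-\psi$ by the continuous function $(1-\phi)\mathbf 1\{Y\le B\}$. The limiting error is then at most
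$$\mathbb E_\omega(1-\phi)\le\mathbb E_{\omega'}(1-\phi)\le\sup_{\omega''\in\Omega}\mathbb E_{\omega''}(1-\phi).$$
The first inequality holds because $\mathbb P_\omega$ is stochastically increasing in $\omega$, and the second is (b). Let $B\to\infty$ and $\eta\to0$. ∎

### E. Common Steps

**Reduction to a convergent radius.** Each explicit formula in Section III is continuous in its normalized radius and runs from $1$ to $0$. For Theorem 8(i), continuity follows by rescaling $b$. Its two end values follow from the choice $a=b=s$ and from $\max(a,b)\ge s$.

The limits in Theorem 9 have the same end values. For a small radius, $\Omega_1$ and $\Omega_2$ contain laws close to $\mathbb P_0$. For a large radius, $|a|+b+\|h\|_K$ is uniformly large on these sets, because $x^p\le x^2+x^K$ in (i) and $\|h\|_K\ge\|h\|_p$ in (ii). Thresholding $|z|+y$ then has small risk.

Since $R^*(V_\epsilon)$ is nonincreasing in $\epsilon$, we may pass to a subsequence and assume that the normalized radius converges to an interior value, denoted $r_0$, $s_0$, $\rho_0$, and so on.

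**Sparse priors.** Let $\nu$ be a finitely supported positive measure on $D_{\lambda_\infty}$. For each atom $x$, let $\tau=\sqrt\lambda\max(x,-\sqrt\lambda)$ with probability $\nu\{x\}/\sqrt N$. With the remaining probability, let $\tau$ equal the constant $\tau_0$ that makes $\mathbb E\tau=0$.

Then $\tau_0=O(\sqrt{\lambda/N})=o(\lambda)$, so the rates are nonnegative. Proposition 3 applies with $a_k=\int x^kd\nu/\sqrt{k!}$, and for $K<\infty$ the priors realize $\omega(\nu)$. Binomial concentration gives
$$\|t\|_p^p\ge(1-o_P(1))\sqrt{N\lambda^p}\int|x|^p\,d\nu.\tag{12}$$

**Trimming.** Suppose Proposition 2(ii) holds for a sequence in $V_\epsilon$, with $p<\infty$ and $\rho\to\infty$. The $t_i$ are bounded. If $J\to\infty$ slowly enough, then $J=o(n)$ and
$$\sum_{i>J}|t_i|^K\to K!\,b,\qquad \sum_{i>J}|t_i|^p\ge(1-o(1))\rho^p.\tag{13}$$

### F. Proof of Theorem 7 for $K=\infty$

Take $\sigma^*$ from Lemma 5 with $\ell=\lambda_\infty$. Put $d\nu^*=|x|^{-p}d\sigma^*$ and $w_k=w_k(\sigma^*)$, so that $\sum_kw_k^2=\kappa^2$.

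**Lower bound.** Use the sparse prior with $\nu=r'\nu^*$, where $r'>r_0$. By (12), (4) and Proposition 3(i),
$$\liminf R^*(V_\epsilon)\ge2\Phi(-\kappa r'/2).$$
Let $r'\downarrow r_0$.

**Upper bound.** Put $\varphi_d(y)=\sum_{k=2}^dy^k/k!$ and
$$F_d(x)=\int\varphi_d(xy)\,d\nu^*(y)=\sum_{k=2}^d\frac{w_kx^k}{\sqrt{k!}}.$$
Fix $\eta\in(0,1/2)$. We claim that for some even $d$ and all large $N$,
$$F_d(x)\ge(1-\eta)\kappa^2|x|^p\qquad\text{for all }x\ge-\sqrt\lambda.\tag{14}$$

Fix an even $d_0>p$. For even $d\ge d_0$, we have $\varphi_d\ge\varphi\ge0$ on $(-\infty,0]$ and $\varphi_d\ge\varphi_{d_0}$ on $[0,\infty)$. Hence $F_d(x)/|x|^p\to\infty$, uniformly in such $d$, as $x\to0$. The same holds as $|x|\to\infty$ on any side where $\sigma^*$ has an atom.

Every unbounded side of $D_{\lambda_\infty}$ carries an atom, since otherwise $G$ would tend to zero on that side. It remains to consider a compact set away from zero. There $F_d(x)/|x|^p\to G(x)$ uniformly. Lemma 5, the continuity of $G$, and $\lambda\to\lambda_\infty$ now give (14).

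Let $T=\sum_{k=2}^dw_kZ_k$. Its null variance is at most $\kappa^2$, and (14) gives $\mathbb E_QT\ge(1-\eta)\kappa^2r$ on $V_\epsilon$. Reject when $T>\kappa^2r_0/2$ or $|(Z_2,\dots,Z_d)|>B$.

By Proposition 1, alternatives with $|a(t)|\to\infty$ are rejected with probability tending to one. When $a(t)$ is bounded, $T=T^0+\mathbb E_QT+o_P(1)$. The limiting risk is therefore at most
$$\Phi(-\kappa r_0/2)+\Phi\big(-(\tfrac12-\eta)\kappa r_0\big)+\Pr[|\mathcal N(0,I_{d-1})|>B].$$
Let $B\to\infty$ and then $\eta\to0$. ∎

### G. Proofs of Theorems 7–9 for $K<\infty$

We verify the hypotheses of Proposition 4 in three cases.

**Case 1: either $2<p\le K-1$, or $2<p<K$ and $c>0$.** Take $\Omega=\Omega_1(r_0)$. The sparse priors and (12) give (a).

For (b), note that $N\lambda^p\to\infty$, so $\rho\to\infty$ and (13) applies. Put
$$\nu_N=\frac1{\sqrt N}\sum_{i>J,\ t_i>0}\delta_{x_i}.$$
By (8) and (13),
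$$\int x^p\,d\nu_N\ge r_0-o(1),\qquad \omega(\nu_N)\le(a,b,0)+o(1).$$
For the $b$ coordinate we used $N\lambda^K\to K!\,c$; that coordinate is zero if $c=0$. After multiplying $\nu_N$ by a suitable factor $1+o(1)$, we have $\omega(\nu_N)\in\Omega$. Any accumulation point serves as $\omega'$. This proves Theorem 9(i).

If $c=0$, the limit problem is a Gaussian shift with a convex set of means. Its minimax risk is $2\Phi(-\inf_\Omega|a|/2)$, attained by the linear test in the direction of the nearest point of the closure.

To compute the infimum, let $\int x^pd\nu=1$ and put $\log y=2\int x^p\log x\,d\nu$. Jensen's inequality gives $\int x^kd\nu\ge y^{(k-p)/2}$ for every $k$, with equality for a single atom. Hence $\inf_\Omega|a|=\kappa r_0$. This completes Theorem 7.

**Case 2: $c=0$ and $2\le d:=K-1<p<K$.** Take
$$\Omega=\{((0,\dots,0,a),b,0):a^{1-\gamma}b^\gamma>s_0\}.$$
For (b), we have $\rho\to\infty$. Hölder's inequality and (13) give
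$$(1-o(1))\rho^p\le\Big(\sum_i|t_i|^d\Big)^{1-\gamma}\Big(\sum_{i>J}|t_i|^K\Big)^\gamma .$$
By (8), or directly if $d=2$, $\sum_i|t_i|^d=(a_d+o(1))\sqrt{d!N\lambda^d}$. Hence $a_d^{1-\gamma}b^\gamma\ge s_0$, which gives (b).

For (a), define $n_1,\tau_1>0$ by
$$n_1\tau_1^d=a\sqrt{d!N\lambda^d},\qquad n_1\tau_1^K=K!\,b.$$
Then $\tau_1\asymp\mu_d^{-1/2}\to0$, $n_1\to\infty$, and $\sqrt\lambda/\tau_1\asymp\sqrt{\mu_K}\to0$. It follows that
$$n_1\tau_1^k=o\big(\sqrt{N\lambda^k}\big)\qquad(0\le k<d).$$
Let $\tau=\tau_1$ with probability $n_1/N$. Otherwise let $\tau$ equal the centering constant, which is $o(\sqrt{\lambda/N})$. By Proposition 3(ii), these priors realize the desired parameter. Moreover,
$$\|t\|_p^p\ge(1-o_P(1))\,n_1\tau_1^p=(1-o_P(1))\,\rho^p\,a^{1-\gamma}b^\gamma/s,$$
so $\pi(V_\epsilon)\to1$.

In the limit problem, the region $\{y\ge1\}\cup\{z_d>z\}$ is most powerful of size $\Phi(-z)$ against every member of $\Omega$, by the Neyman–Pearson lemma. Its Type II error is $e^{-b}\Phi(z-a)$. This proves Theorem 8(i).

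**Case 3: $p\ge K$.** Take $\Omega=\Omega_2(\rho_0)$. Proposition 3(iii) gives (a).

For (b), suppose first that $p>K$. The sum $\sum_i|t_i|^K$ is bounded and $\max_{i>j}|t_i|\le\lambda+Cj^{-1/K}$. Hence $\|t\|_p\to\|h\|_p$, so $\|h\|_p\ge\rho_0$. Slightly increasing $h_1$ and truncating $h$ shows that $\omega'=(0,0,h)$ satisfies (b).

If $p=K$, then $K!\,b+\|h\|_K^K\ge\rho_0^K$. Append $j$ entries equal to $(K!\,b/j)^{1/K}$ to $h$. As $j\to\infty$, their contribution to $W_\omega$ tends to $\mathrm{Pois}(b)$ in total variation. Thus $\omega'=(0,b,h)$ satisfies (b). This proves Theorem 9(ii).

If $c=0$, the test $\{y\ge1\}$ is a Bayes test against every member of $\Omega$. Therefore
$$\mathcal R(\Omega)=\sup_h\exp\Big(-\sum_j\Gamma(h_j)\Big),\qquad \Gamma(y):=-\log\Pr[\mathrm{Pois}(y)<K].$$
We have
$$\frac{\Gamma'(y)}{y^{K-1}}=\Big((K-1)!\sum_{m<K}\frac{y^m}{m!}\Big)^{-1}.$$
So $\Gamma$ increases and $\Gamma(y)/y^K$ decreases. Since $\|h\|_K\ge\|h\|_p>\rho_0$,
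$$\sum_j\Gamma(h_j)\ge\Gamma(\|h\|_K)\ge\Gamma(\rho_0).$$
A single entry decreasing to $\rho_0$ approaches equality. This proves Theorem 8(ii). ∎

### H. Proof of Theorem 10

Let $\Lambda(y)=y\log(y/\lambda)-y+\lambda$ and $D=M-\lambda$. If $M\le k$, then $\log N\le k\log(k/\lambda)$, that is, $N\lambda^k\le k^k$. Since $K=\infty$, it follows that $M\to\infty$.

From $\Lambda''(y)=1/y$,
$$\frac{D^2}{2M}\le\log N\le\frac{D^2}{2\lambda}.\tag{15}$$
Treating $M\le2\lambda$ and $M>2\lambda$ separately gives $D/\sqrt M\to\infty$.

Fix $\eta>0$ and put $M_\pm=M\pm\eta\sqrt M$. Convexity of $\Lambda$, the identity $\Lambda(\lambda)=0$, and (15) give
$$\pm\big(\Lambda(M_\pm)-\log N\big)\ge\frac{\eta\sqrt M}{D}\log N\ge\eta\sqrt{\tfrac12\log N}\to\infty.\tag{16}$$
We may assume $(\rho-D)/\sqrt M\to z\in\mathbb R$, so that $\rho\sim D$.

**Lower bound.** Raise one uniformly chosen rate to $\theta=\lambda+\rho+\eta\sqrt M$. Then
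$$\mathcal L=\frac1N\sum_il(O_i),\qquad l(y)=e^{\lambda-\theta}(\theta/\lambda)^y .$$
The function $l$ is increasing and satisfies $l\le e^\Lambda$. Under the null, the truncated average $N^{-1}\sum_il(O_i)\mathbf 1\{O_i\le M_-\}$ has mean
$$\Pr[\mathrm{Pois}(\theta)\le M_-]\to\Phi(-z-2\eta).$$
Its variance is at most $e^{\Lambda(M_-)}/N$, which tends to zero by (16). Hence (4) gives $\liminf R^*(V_\epsilon)\ge\Phi(-z-2\eta)$.

**Upper bound.** Reject if $\max_i\Lambda(O_i)\ge\Lambda(M_+)$. By Chernoff's bound and (16), the size is at most $2Ne^{-\Lambda(M_+)}\to0$.

If some $\theta_i\ge\lambda+\rho$, the Type II error is at most
$$\Pr[\mathrm{Pois}(\lambda+\rho)<M_+]\to\Phi(\eta-z).$$
Otherwise some $\theta_i\le\lambda-\rho$. Pass to a subsequence on which $D/\lambda\to\xi\in[0,1]$. We use the inequality $\Lambda(\lambda-y)>\Lambda(\lambda+y)$ for $0<y\le\lambda$.

If $\xi=0$, then $M\sim\lambda$, and the error is at most
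$$\Pr[\mathrm{Pois}(\lambda-\rho)>2\lambda-M_+]\to\Phi(\eta-z).$$

If $\xi>0$, then $\lambda\to\infty$, $O_i/\lambda\le1-\xi+o_P(1)$ and $M_+/\lambda\to1+\xi$. The function $y\mapsto\Lambda(\lambda y)/\lambda$ does not depend on $\lambda$. So the strict inequality above shows that the error tends to zero.

Letting $\eta\to0$ completes the proof. ∎

### I. Proof of Theorem 11

**The case $K\ge3$.** This is (1); we include the short argument because Theorem 12 uses the prior. Assume $u\to u_0\in(0,\infty)$. Then $v\to0$ and $u=\sqrt{\mu_2}\,v$.

Hölder's inequality gives $a_2(t)\ge u$ on $V_\epsilon$. By Proposition 1, the test $\{Z_2>u_0/2\}$ has limiting risk at most $2\Phi(-u_0/2)$.

Conversely, use $\tau=\pm\lambda\sqrt{(1+\eta)v}$ with equal probabilities, as in [1], [3]. Proposition 3 applies with $a=((1+\eta)u_0,0,\dots)$ and $b=0$. Letting $\eta\to0$ gives the matching lower bound. The normal approximation to the Poisson law shows that the stated formula has the same limit.

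**The case $K=2$.** Assume $\mu_2v\to b_0\in(0,\infty)$. There are two possibilities:

- $c>0$ and $v\to b_0/c\in(0,v^*)$;
- $c=0$, $p>1$ and $v\to\infty$.

In both, $v\Psi'(v)/\Psi(v)$ has a positive limit, and $\rho^p=N\lambda^p\Psi(v)\asymp n^{2-p}\to\infty$.

Let $\Omega$ consist of the parameters with $h=0$ and $b_0<b<b_0+\delta$, for a small $\delta>0$. The Poisson family has monotone likelihood ratio, so
$$\mathcal R(\Omega)=1-\mathrm{TV}(\mathrm{Pois}(c),\mathrm{Pois}(c+b_0)).$$

For hypothesis (a) of Proposition 4, take $v'=vb/b_0$ and $\tau=\lambda\xi_{v'}$. Then $N\mathbb E\tau^2\to2b$ and $\sup|\tau|=O(1/n)$. The expected number of coordinates at each of the two values tends to infinity. Therefore
$$\|t\|_p^p/\rho^p=(1+o_P(1))\,\Psi(v')/\Psi(v),$$
and the right side has a limit greater than one.

For (b), average the first inequality of Lemma 6 over $y_i=t_i\mathbf 1\{i>J\}/\lambda$. The mean of the $y_i$ is $O((\sqrt n+J)/n)\to0$. By (13),
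$$(1-o(1))\Psi(v)\le\Psi(v)+v\Psi'(v)\Big(\frac{b+o(1)}{\mu_2v}-1\Big).$$
Hence $b\ge b_0$, and Proposition 4 gives the formula.

The reduction to $b_0>0$ is unavailable when $c=0$ and $p\le1$. In that case, use the same prior with a fixed $v'\in(\limsup v,v^*)$. It realizes $\omega=0$, so the risk tends to one, as does the formula.

**The last assertion.** Averaging the second inequality of Lemma 6 over $y_i=NQ_i-1$ gives
$$\epsilon^pN^{p-1}\le1+(\Psi^*-1)\sum_iQ_i\qquad\text{on }V_\epsilon .$$
So $\sum_iQ_i\ge1+\delta$ for some fixed $\delta>0$, and thresholding the total count has vanishing risk. ∎

### J. Proof of Theorem 12

**The lower bounds hold on the simplex.** Let $Q$ be drawn from any of the priors above, and put $S=\sum_iQ_i$. We first check that
$$n(S-1)=\sum_it_i=o_P(\sqrt n).\tag{17}$$
For the product priors, this sum is centered. Its variance is $O(\lambda\sqrt N)$ if $K\ge3$ and $O(1)$ if $K=2$. For the priors of Proposition 3(iii), the sum is constant. In Theorem 10, it is $O(\sqrt{\lambda\log N}+\log N)$ by (15), and $n\ge\sqrt N$ eventually. This proves (17).

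The squared Hellinger distance between $H(Q)$ and $H(Q/S)$ is at most $n(\sqrt S-1)^2=o_P(1)$. Replacing $Q$ by $Q/S$ therefore changes the Bayes risk by $o(1)$.

Next we check that $Q/S\in V_\epsilon$ with probability tending to one. We have
$$Q/S-U=\big((Q-U)-(S-1)U\big)/S.$$
Except in Theorem 10, each prior satisfies, with probability tending to one,
$$\|Q-U\|_p\ge(1+\delta)\epsilon\quad\text{and}\quad\|Q-U\|_p\ge\|U\|_p/\sqrt n$$
for some fixed $\delta>0$. For $p\ge2$, the second bound follows from $\|t\|_p\ge\sqrt\lambda$. For $p<2$, it follows from $|t_i|\ge\lambda/\sqrt n$ for all $i$. By (17) and the triangle inequality for $\|\cdot\|_p^{\min(p,1)}$,
$$\|Q/S-U\|_p=(1+o_P(1))\|Q-U\|_p .$$

In Theorem 10, normalization multiplies the raised coordinate of $t$ by $(1-1/N)/S$. This lowers it by $o(\sqrt M)$, since $\rho=O(\sqrt{M\log N})$. The margin $\eta\sqrt M$ absorbs the loss.

All the Poisson lower bounds thus hold for $V_\epsilon\cap\Delta$.

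**Comparison of sample sizes.** Put $n_\pm=n\pm n^{2/3}$. With probability tending to one, a $\mathrm{Pois}(n_+)$ sample has at least $n$ observations and a $\mathrm{Pois}(n_-)$ sample has at most $n$. Discarding observations gives
$$R^*_{n_+}(V_\epsilon\cap\Delta)-o(1)\le R^{*,\mathrm{mult}}_n(V_\epsilon\cap\Delta)\le R^*_{n_-}(V_\epsilon)+o(1).$$

Replacing $n$ by $n_\pm$ leaves $K$, $c$, $\lambda_\infty$ and $v$ unchanged. It multiplies $r$, $s$, $\rho$, $u$ and $\mu_2$ by $1+o(1)$.

For Theorem 10, write $D=\lambda\,\Theta(\log N/\lambda)$, where $\Theta$ is the inverse of $(1+y)\log(1+y)-y$ on $[0,\infty)$. Since $\Theta$ is increasing and concave with $\Theta(0)=0$, $D$ increases and $D/\lambda$ decreases in $\lambda$. So $D$, $M$ and $\rho$ change by relative amounts $O(n^{-1/3})$. Hence $(\rho-D)/\sqrt M$ changes by $O(n^{-1/3}\sqrt{\log N})\to0$.

In every case, the two sides of the comparison have the same limit. ∎

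## Appendix: Proofs of Technical Lemmas

### A. Proof of Lemma 5

**Existence.** The kernel in (5) is positive and continuous. On the diagonal it tends to infinity as $|x|\to0$ or $|x|\to\infty$. Take a minimizing sequence whose weights converge. An atom whose weight has a positive limit stays in a compact subset of $D_\ell$. An atom whose weight vanishes can be deleted without raising the limiting value. So the minimum is attained and positive.

**The inequality for $G$.** We have
$$\frac{\varphi(xy)}{|x|^p}=y^2\int_0^1(1-\alpha)\exp\big(\alpha xy-(p-2)\log|x|\big)\,d\alpha .$$
Since $p>2$, the exponent is convex in $x$ on each half-line. Hence $G$ is convex on each half-line.

Suppose $x$ is an atom of $\sigma^*$, or lies on a side with no atom. Then $(1-\eta)\sigma^*+\eta\delta_x$ is admissible. Differentiating $\mathcal E$ at $\eta=0$ gives $G(x)\ge\kappa_p(\ell)^2$.

Suppose instead that $x$ lies on the same side as an atom $x_0$. Moving that atom toward $x$ cannot decrease $\mathcal E$, so $G'(x_0)(x-x_0)\ge0$. Convexity gives $G(x)\ge G(x_0)\ge\kappa_p(\ell)^2$.

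**Large $\ell$.** Put $\log y=2\int\log|x|\,d\sigma$. Dropping the odd $k$ and applying Jensen's inequality gives
$$\mathcal E(\sigma)\ge\sum_{k\ge2\text{ even}}\frac{y^{k-p}}{k!}=\frac{\cosh y-1}{y^p}.$$
The right side is strictly convex in $\log y$ and is minimized at $y=\lambda_+$. Equality with this minimum requires $|x|=\sqrt{\lambda_+}$ on the support of $\sigma$, and $w_3(\sigma)=0$. So equality holds exactly for the symmetric law on $\pm\sqrt{\lambda_+}$. That law is admissible if and only if $\ell\ge\lambda_+$.

**Small $\ell$.** Let $\sigma_0=\delta_{\sqrt{y_0}}$. The function $\varphi(-y)/y^p$ decreases on $(0,\infty)$. Hence, for $\ell\le\lambda_-$,
$$\frac{\varphi(x\sqrt{y_0})}{|x\sqrt{y_0}|^p}\ge\frac{\varphi(y_0)}{y_0^p}=\mathcal E(\sigma_0)\qquad\text{on }D_\ell .$$
Integrating against $\sigma$ gives $\sum_kw_k(\sigma)w_k(\sigma_0)\ge\mathcal E(\sigma_0)$. The Cauchy–Schwarz inequality then gives $\mathcal E(\sigma)\ge\mathcal E(\sigma_0)$. ∎

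### B. Proof of Lemma 6

For $v\le1$, concavity of $w\mapsto w^{p/2}$ gives the first inequality with $\beta_v=0$.

For $y>-1$, put $\mathcal H(y)=(|y|^p-1)/(1+y)$. Then $\mathcal H=\Psi-1$ on $[1,\infty)$, and on that interval
$$\mathcal H'(y)=\frac{1+py^{p-1}+(p-1)y^p}{(1+y)^2},\qquad \mathcal H'(1)=\frac p2 .$$

If $p\le1$, the numerator is nonincreasing, and is positive exactly for $y<v^*$. So $\mathcal H$ is increasing and concave on $[1,v^*)$, and decreases beyond $v^*$.

If $1<p<2$, then $\mathcal H'>0$ on $[1,\infty)$, and there
$$(1+y)^3\mathcal H''(y)=(p-1)(p-2)y^p+2p(p-2)y^{p-1}+p(p-1)y^{p-2}-2\le0 .$$

The case $v=1$ shows that $\mathcal H(y)\le\frac p2(y-1)$ on $(-1,1]$. The right side is the tangent to $\mathcal H$ at $1$. Combining these facts, for $1\le v<v^*$,
$$\mathcal H(y)\le\mathcal H(v)+\mathcal H'(v)(y-v)\qquad\text{for all }y>-1.$$
Multiplying by $1+y$ gives the first inequality with
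$$\beta_v=\Psi(v)-1-(v-1)\Psi'(v),$$
which lies in $[0,\Psi(v)]$ by concavity. The second inequality follows from $\mathcal H\le\Psi^*-1$. Both extend to $y=-1$ by continuity. ∎
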